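# Efficient Planning up to Timing Clearance in Stochastic non-FIFO Graphs with Non-Expanding Edge Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum expected travel time in periodic graphs where edge times are random, the FIFO (first-in-first-out) property fails, and waiting is forbidden. The vehicle may abandon its mission at a penalty given in binary, so useful routes can be exponentially long. The exact problem is PSPACE-hard even for deterministic piecewise-constant edge times. For piecewise-constant edge time distributions, we compute a feasible randomised policy whose cost is at most $2^{-b}$ above that of every policy that keeps a clearance $\varepsilon$ from breakpoints. The running time is polynomial in the input length, $b$ and $1/\varepsilon$. The result holds for any fixed number of tidal frequencies. With one period and additive error $\varepsilon$, it extends to piecewise-linear edge times with slopes in $[-2,0]$. This range is exact: slope $0$ together with any one rational slope outside it makes approximating the cost EXPTIME-hard at a fixed clearance. The algorithm solves one linear program, whose resolution depends only logarithmically on the planning horizon.

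## I. Introduction

A vehicle that is slower than the surrounding current cannot stop and wait. A passage may open and close with the tide, so an early arrival can be worse than a late one. On a graph, this is the *time-dependent shortest path* (TDSP) problem without FIFO and without waiting. Optimal routes may repeat cycles many times to get their timing right.

Lee, Yoo, Anstee and Fitch [1] proposed piecewise-constant edge times as a tractable case. Their running time bound has the number of edge transitions in the exponent, and the exact problem is in fact NP-hard (Example 1). They leave two questions. Are there efficient algorithms with guarantees when the flow and the control are uncertain? Which other non-FIFO problems can be solved in polynomial time?

The usual approach rounds time to slots. Rounding errors add up, so keeping the timing of a $K$-edge route within $\varepsilon$ calls for slots of width $\varepsilon/K$. In a periodic graph, $K$ can be exponential in the input length. Unbiased random rounding does not remove the difficulty, because it adds diffusion that the vehicle does not have (Sec. VII).

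In this paper, we answer both questions under a relaxation familiar from motion planning. The returned policy must obey the true edge times exactly. It is compared with policies that have *clearance* $\varepsilon$, meaning that they never enter an edge within $\varepsilon$ of a discontinuity of that edge. We prove the following.

1. For piecewise-constant edge time distributions and a fixed number of frequencies, the best policy with clearance can be matched to $b$ bits in polynomial time. The horizon enters only through $\log K$ (Theorem 1).
2. For one period, the same holds with additive error $\varepsilon$ for piecewise-linear edge times with slopes in $[-2,0]$ (Theorem 1).
3. The problem becomes EXPTIME-hard if any other rational slope is added, or if the number of frequencies is unbounded. It is PSPACE-hard if $\varepsilon$ may be exponentially small (Theorem 2).

We then give two applications to flows. If the opening and closing times of constant edges are independently perturbed, the policy is near-optimal with high probability, with no clearance assumption. We can also plan in a gridded stochastic forecast without a roadmap, provided cell boundaries are relaxed by $\varepsilon$.

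These results identify what makes the piecewise-constant assumption useful. A constant edge translates time, and translation commutes with smoothing. A whole plan can therefore be smoothed once, with no error that grows from edge to edge.

### A. Related work

Orda and Rom [2] studied the role of waiting in TDSP, and Zeitz [3] gives NP-hardness proofs for the case where it is forbidden. Foschini, Hershberger and Suri [4] found polynomial FIFO cases by restricting slopes. If every timed edge is listed explicitly, waiting constraints can be handled in linear time [5], but that list grows with the horizon and the time resolution.

For random edge times, Wellman, Ford and Larson [6] use a stochastic form of FIFO. Boyan and Littman [7] propagate piecewise value functions exactly, and the number of pieces can grow rapidly. Grid methods for continuous decision processes have bounds that are polynomial in the effective horizon [8]. We know of no earlier guarantee for stochastic non-FIFO planning that is polynomial in its logarithm.

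Our method builds on several known ideas. Linear programs over expected visit counts go back to Manne [9]. Imposing their balance equations on finitely many test functions underlies approximate linear programming [10] and moment relaxations [11]. The bounds in [10] depend on approximating the value function, which here can have exponentially many jumps. Our analysis never approximates it. Perturbing a control problem and then mollifying is Krylov's method of shaking the coefficients [12]. Braverman, Grigo and Rojas [13] make long-run statistics computable by adding noise at every step, whereas we leave the dynamics unchanged. Comparison with paths of positive clearance is standard in sampling-based planning [14].

## II. Background and Problem Formulation

### A. Stochastic time-dependent graph

The vehicle has a state $s$ in a finite set $S$ and a *phase* $x\in\mathbb R^d$, taken modulo $\mathbb Z^d$. It starts at $(s_0,x_0)$. For a flow of period $1$, we have $d=1$ and the phase is the clock time. For a tide with frequency vector $\omega$, the phase at time $t$ is $t\omega$. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm.

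Each state $s$ has a finite set $E_s$ of actions, and $E$ is their union. An action $e$ has a *window* $W_e$, a closed box in $[-2,2]^d$. The vehicle may execute $e$ at any representative $x\in W_e$ of its phase, and it must act as soon as it arrives. There are three kinds of action.

- A *move* draws one of finitely many outcomes $o$, with probability $p_o$. The outcome specifies the next state $s_o$, a duration and a new phase. Every duration is at least $c_{\min}>0$.
- A *finish* ends the run at no cost. These actions mark the goal.
- An *abort* ends the run at cost $M\ge2c_{\min}$. Every state has one, with the *full* window $[-1,1]^d$.

An edge whose time function has several intervals of continuity gives one move per interval. Randomness in different executions is independent, and the vehicle observes it after each move.

### B. Constant and non-expanding edge times

An instance is *constant* if the duration and the phase increment $w_o$ of each outcome have a joint law that does not depend on $x$. For a tidal graph, $w_o$ is the duration times $\omega$.

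An instance is *non-expanding* if $d=1$, the phase is the clock time, and each outcome has duration $C_o(x)+c_o$. Here $c_o$ is a random delay whose law does not depend on $x$. The function $C_o$ is continuous and piecewise linear on the window, with slopes in $[-2,0]$. Equivalently, the arrival map $A_o(x)=x+C_o(x)$ is 1-Lipschitz.

Neither class need satisfy FIFO. Numerical data are rational and written in binary. Each random variable has a given rational mean and a characteristic function computable to any precision in polynomial time. Finitely supported laws are the basic example.

### C. Problem formulation

A policy $\pi$ may use randomness and the whole history. Its cost $J(\pi)$ is the expected sum of its durations and any abort penalty. Let $W^\varepsilon$ be the box $W$ with each face moved inward by $\varepsilon$. A policy has *clearance* $\varepsilon$ if it executes each action $e$ only at points of $W_e^\varepsilon$.

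Let $J^*_\varepsilon$ be the infimum cost of policies with clearance $\varepsilon$, and let $J^*=J^*_0$. We assume $\varepsilon\le1/4$, so an immediate abort gives $J_\varepsilon^*\le M$.

**Problem 1 (Planning up to clearance).** Given an instance, a clearance $\varepsilon>0$ and an error $\beta>0$, find a policy $\pi$ and a number $U$ such that
$$J(\pi)\le U\le J^*_\varepsilon+\beta .$$

Put $K=\lceil M/c_{\min}\rceil$. A policy of cost at most $M$ makes at most $K$ moves in expectation, so $K$ plays the role of the horizon.

**Example 1 (Exact timing).** Take a chain of $n$ stages, where stage $i$ offers durations $1$ and $1+a_i$ for a positive integer $a_i$. End the chain with an edge that is open only within $1/3$ of time $n+T$, for an integer $T$. The goal is reachable from departure time $0$ exactly when some subset of the $a_i$ sums to $T$. This is the standard source of NP-hardness [3].

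## III. Gaussian Representation

We represent the expected use of each action as a nonnegative combination of Gaussians. This section defines the representation and shows that sampling it on a coarse grid loses almost nothing.

### A. Isometric instances

Call an instance *isometric* if both of the following hold.

- Each outcome sends $x$ to $a_ox+w_o$, where $a_o\in\{1,-1\}$ and the law of $w_o$ does not depend on $x$.
- The mean cost $c_e(x)$ of each action is affine on $W_e$, with slopes at most $2$ in absolute value.

Constant instances are isometric. Sec. V-B reduces non-expanding instances to isometric ones.

Fix $d$ and an accuracy $b\ge1$. Let $B$ be an upper bound on $|S|$, $|E|$, $M$, $K$, $1/\varepsilon$, $2^b$ and all mean costs. Let $\rho$ be the least even integer with $\rho^2\ge C_d\log B$, and set
$$\sigma=\frac{\varepsilon}{16\rho},\qquad D=\Big\lceil\frac\rho\sigma\Big\rceil,\qquad h=\frac1{2D},\qquad \eta=2^{-\rho^2/4}.$$
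Thus $D=O(\varepsilon^{-1}\log B)$. Implied constants depend only on $d$.

A quantity is *negligible* if its absolute value is at most $(B\rho)^{O(1)}e^{-\rho^2}$. We take the constant $C_d$ large enough that each negligible quantity below is at most $\eta^2/2$, and each quantity of the form $(B\rho)^{O(1)}\eta$ is at most $2^{-b-2}$.

### B. Sampling a Gaussian

Let $g$ be the density of $N(0,\sigma^2I)$. Write
$$\chi_k(x)=e^{2\pi i k\cdot x},\qquad \gamma_k=\int g\chi_k=e^{-2\pi^2\sigma^2|k|^2}.$$
Since $\varepsilon/4=4\rho\sigma$,
$$g(u)\le 2^{d/2}e^{-4\rho^2}(g*g)(u)\quad\text{for }\|u\|\ge\varepsilon/4. \tag{1}$$
The grid of action $e$ is $Z_e=h\mathbb Z^d\cap W_e^{\varepsilon/2}$.

**Lemma 1 (Sampling).** For $x\in W_e^\varepsilon$ and $\|k\|\le D$, both
$$h^d\sum_{z\in Z_e}g(z-x)\chi_k(z)-\gamma_k\chi_k(x)\qquad\text{and}\qquad h^d\sum_{z\in Z_e}g(z-x)(z-x)$$
are negligible.

*Proof.* Grid points outside $Z_e$ are more than $\varepsilon/2$ from $x$. By (1) and $h\le\sigma$, including them changes both sums negligibly. For any real vector $k$, Poisson summation gives
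$$h^d\sum_{z\in h\mathbb Z^d}g(z-x)\chi_k(z-x)=\sum_{l\in\mathbb Z^d}\gamma_{k-2Dl}\,\chi_{-2Dl}(x).$$
The term $l=0$ is $\gamma_k$. If $\|k\|\le D$, then $|k-2Dl|\ge D|l|$, so every other term is at most $e^{-2\pi^2\rho^2|l|^2}$ in modulus. This proves the first claim.

For the second, differentiate the identity at $k=0$. The term $l=0$ has derivative zero, and each other term gains a factor $O(D|l|)$. ∎

## IV. Travel Policy from a Linear Program

Consider an isometric instance. We use a variable $f_{ez}\ge0$ for each $e\in E$ and $z\in Z_e$. It represents executions of $e$ at phases with density $f_{ez}\,g(\cdot-z)$.

For $k\in\mathbb Z^d$, the imbalance at state $s$ is
$$R_s(k)=\sum_{e\in E_s}\sum_z f_{ez}\chi_k(z)-\mathbf 1_{s=s_0}\gamma_k\chi_k(x_0)-\sum_{e,z}f_{ez}\sum_{o\in e:\,s_o=s}p_o\,\mathbb E\chi_k(a_oz+w_o).$$
Finishes and aborts have no outcomes. We solve
$$\begin{aligned}\text{minimise}\quad&\sum_{e,z}f_{ez}\,c_e(z)\\ \text{subject to}\quad&f\ge0,\qquad \sum_{e,z}f_{ez}\le K+2,\\ &|\operatorname{Re}R_s(k)|,\ |\operatorname{Im}R_s(k)|\le\eta^2\qquad(s\in S,\ \|k\|\le D).\end{aligned}\tag{2}$$
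The coefficients of $R_s(k)$ are rounded to rationals within $e^{-\rho^2}$, which changes $R_s(k)$ negligibly. The program has $O(|E|D^d)$ variables and $O(|S|D^d)$ balance constraints. Let $\Lambda$ be its optimal value.

The policy reads a *virtual phase* $y$, which starts at a small random offset from the true phase.

**Algorithm 1: Policy from a solution $f$ of (2)**

1. Draw $\xi$ with density $g*g$. Abort if $\|\xi\|\ge\varepsilon/4$. Otherwise set $y=x_0+\xi$.
2. At state $s$, consider each pair $(e,z)$ with $e\in E_s$ and $z\in Z_e$. If $y$ has a representative $u$ with $\|u-z\|<\varepsilon/4$, give the pair weight $f_{ez}\,g(u-z)$. Otherwise give it weight $0$.
3. Add an *emergency abort* of weight $\eta$. Choose one option with probability proportional to its weight, and execute it.
4. After a move with outcome $o$, add $a_ou+w_o-u$ to $y$ and return to step 2.

We call the sequence of pairs $(s,y)$ the *virtual run*. It is a legal run of the isometric instance from the phase $x_0+\xi$.

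## V. Analysis

### A. Correctness of the linear program

**Lemma 2 (Smoothing a policy).** Program (2) is feasible, and $\Lambda\le J_\varepsilon^*+2^{-b-1}$.

*Proof.* Take any policy with clearance $\varepsilon$ and cost $J\le M$. Let $\mu_e(X)$ be its expected number of executions of $e$ at points of $X$. Then $\mu_e$ is supported in $W_e^\varepsilon$, the measures have total mass at most $K+1$, and $J=\sum_e\int c_e\,d\mu_e$.

Every visit to a state is followed by exactly one action. Summing $\chi_k$ over the visits to $s$ therefore gives
$$\sum_{e\in E_s}\int\chi_k\,d\mu_e=\mathbf 1_{s=s_0}\chi_k(x_0)+\sum_e\sum_{o\in e:\,s_o=s}p_o\int\mathbb E\chi_k(a_ox+w_o)\,d\mu_e(x). \tag{3}$$

Set
$$f_{ez}=h^d\int g(z-x)\,d\mu_e(x).$$
Apply Lemma 1 at $k$ and $-k$, using $\chi_k(a_oz+w_o)=\chi_{a_ok}(z)\chi_k(w_o)$. Up to a negligible error, $R_s(k)$ equals $\gamma_k$ times the difference of the two sides of (3). Hence $R_s(k)$ is negligible for $\|k\|\le D$.

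Lemma 1 at $k=0$ gives $\sum f_{ez}\le K+2$. Since $c_e$ is affine, the two parts of Lemma 1 show that the objective differs negligibly from $J$. Take the infimum over policies. ∎

**Lemma 3 (Executing a solution).** The virtual run ends almost surely, and its expected cost is at most $\Lambda+2^{-b-1}$.

*Proof.* Let $O_s$ and $I_s$ be the sums over all integer translates of
$$\sum_{e\in E_s}\sum_z f_{ez}\,g(y-z)$$
and
$$\mathbf 1_{s=s_0}(g*g)(y-x_0)+\sum_{e,z}f_{ez}\sum_{o\in e:\,s_o=s}p_o\,\mathbb E g(y-a_oz-w_o),$$
respectively. These are the planned outflow and inflow at $s$.

*The flows nearly agree at every phase.* On the torus,
$$\int(O_s-I_s)\chi_k=\gamma_kR_s(k).$$
For $\|k\|\le D$ we have $|R_s(k)|\le2\eta^2$. For all $k$ we have $|R_s(k)|\le2K+5$, and
$$\sum_{\|k\|>D}\gamma_k\le e^{-\pi^2\rho^2}\sum_k e^{-\pi^2\sigma^2|k|^2}=O(\sigma^{-d})\,e^{-\pi^2\rho^2}.$$
Fourier inversion gives $|O_s-I_s|\le\eta/2$ everywhere.

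Let $\bar g(u)=g(u)\mathbf 1_{\|u\|<\varepsilon/4}$, and define $\bar O_s$ like $O_s$ with $\bar g$ in place of $g$. By (1), the difference $O_s-\bar O_s$ is uniformly negligible. Thus
$$I_s\le\bar O_s+\eta. \tag{4}$$
The right side is exactly the total weight in step 3.

*Actual visits never exceed the planned inflow.* We claim that the measure counting expected visits to $s$ within the first $j$ moves is at most $I_s(y)\,dy$. For $j=0$, this follows from the first term of $I_s$.

Suppose the claim holds for $j$. At those visits, the expected number of selections of $(e,z)$ with representative in $du$ is at most
$$I_s(u)\,\frac{f_{ez}\,\bar g(u-z)}{\bar O_s(u)+\eta}\,du\ \le\ f_{ez}\,\bar g(u-z)\,du, \tag{5}$$
by (4). Since $g$ is even, outcome $o$ carries the density $g(\cdot-z)$ to $\mathbb E g(\cdot-a_oz-w_o)$. Summing over all actions and outcomes, and adding the initial visit, proves the claim for $j+1$. By monotone convergence, the claim and (5) hold for the whole run.

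*Cost.* By (5), the expected number of selected pairs is at most $K+2$, so the run ends almost surely. Each $c_e$ is nonnegative and affine on $W_e$, and $\bar g$ is even. The selected actions therefore have expected total cost at most
$$\sum_{e,z}f_{ez}\int\bar g(u-z)c_e(u)\,du\le\sum_{e,z}f_{ez}\,c_e(z)=\Lambda.$$
An emergency abort has probability at most
$$\sum_s\int_{[0,1]^d} I_s\,\frac{\eta}{\bar O_s+\eta}\le|S|\eta.$$
An abort in step 1 has probability at most $2d\,e^{-4\rho^2}$. Multiplying these two probabilities by $M$ adds at most $2^{-b-1}$. ∎

### B. Non-expanding edges

A non-expanding map need not commute with smoothing. Locally, however, it can be replaced by an isometry in such a way that errors never accumulate.

**Lemma 4 (Isometric substitute).** Let $A$ be 1-Lipschitz on $[z-4r,z+4r]$. There is a map $L(y)=\pm y+w$ such that
$$|A(x)-L(y)|\le3r\quad\text{whenever }|y-z|\le r\text{ and }|x-y|\le3r. \tag{6}$$
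If $A$ is piecewise linear with rational data, $L$ is computable in polynomial time.

*Proof.* The total variation of $A$ is at most $8r$, so its positive or its negative variation is at most $4r$. Replacing $A$ by $-A$, and then $L$ by $-L$, we may assume that the negative variation is at most $4r$.

Take two pairs $(x_1,y_1)$ and $(x_2,y_2)$ satisfying the conditions in (6), and put
$$\Delta=(A(x_1)-y_1)-(A(x_2)-y_2).$$
If $x_1\ge x_2$, then $\Delta\le(x_1-y_1)-(x_2-y_2)\le6r$. If $x_1<x_2$, then $A(x_1)-A(x_2)\le4r$ and $y_2-y_1\le2r$, so again $\Delta\le6r$.

Thus $A(x)-y$ ranges over an interval of length at most $6r$. Take its midpoint as $w$, and set $L(y)=y+w$. Computing $w$ requires only the extrema of a piecewise-linear function on a parallelogram. ∎

**Theorem 1 (Polynomial-time planning).** Problem 1 can be solved by a deterministic algorithm that outputs a randomised policy:

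(a) for constant instances with fixed $d$ and $\beta=2^{-b}$, in time polynomial in the input length, $b$ and $1/\varepsilon$;

(b) for non-expanding instances and $\beta=\varepsilon$, in time polynomial in the input length and $1/\varepsilon$.

*Proof.* (a) Since $\log B$ is polynomial in these quantities, (2) can be built and solved in polynomial time. Let the vehicle execute the actions chosen by Algorithm 1. Its true phase is always $y-\xi$. When $(e,z)$ is chosen, the representative $u-\xi$ is less than $\varepsilon/2$ from $z$, so it lies in the interior of $W_e$. Every action is therefore legal.

Outcome laws do not depend on the phase, so the true and virtual runs have the same expected cost. Lemmas 2 and 3 give the result with $U=\Lambda+2^{-b-1}$.

(b) Put $r=\varepsilon/10$. We build an isometric instance with the same states and aborts. Replace every other action $e$ by one copy for each $z\in r\mathbb Z\cap W_e^{5r}$, with window $[z-r,z+r]$.

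In the copy of a move, outcome $o$ sends $y$ to $L(y)+c_o$, where $L$ is given by Lemma 4 for $A_o$ at $z$. Its duration is the change in $y$. Taking $x=y+3r$ in (6) gives
$$L(y)+c_o-y\ge C_o(y+3r)+c_o\ge c_{\min}.$$
Each duration has slope $0$ or $-2$. The new instance is therefore isometric, and it has polynomial size.

Couple runs of the two instances by using corresponding actions, the same integer shifts of their clocks, and the same outcomes and delays. By (6), if the clocks satisfy $|x-y|\le3r$ before a move, they do so afterwards. The total duration of either run is its final clock minus its initial clock.

First take an original policy with clearance $\varepsilon$ and finite cost. Start with $y=x$, and imitate it using the grid point $z$ nearest to the shifted clock $y$. This copy exists, because $|z-x|\le3.5r$ and $x\in W_e^{10r}$. The imitation has clearance $r/2$ and costs at most $3r$ more.

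Now solve (2) for the new instance with clearance $r/2$ and $2^{-b}\le r$. Lemma 2 gives
$$\Lambda\le J_\varepsilon^*+3.5r.$$
Let the vehicle imitate the virtual run. Initially $|x-y|<r/8$, so $|x-y|\le3r$ throughout. Whenever a copy at $z$ is used, $|x-z|\le4r$, and the original action is legal. By Lemma 3, the cost is at most
$$\Lambda+r/2+3r+r/8\le\Lambda+4r.$$
Take $U=\Lambda+4r$, which is at most $J_\varepsilon^*+\varepsilon$. ∎

**Remark 1 (Finite precision).** The policy does not need exact real arithmetic. Abort after $N=B^{4}$ steps. By Markov's inequality, this adds $O(2^{-b})$ to the cost. The weights are $2^{O(\rho^2)}$-Lipschitz in $y$, apart from negligible jumps at the cut-off, and their sum is at least $\eta$. Rounding errors in $y$ are never amplified. Working with $O(\rho^2)$ bits thus changes each decision with probability at most $\eta$, and the cost by $B^{O(1)}\eta$.

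**Remark 2 (Free departure time).** For $d=1$, a policy with clearance $\varepsilon$ can be imitated from the nearest multiple of $\varepsilon$, because phase differences never grow. The imitation has clearance $\varepsilon/2$. Its cost is unchanged in case (a) and changes by at most $\varepsilon$ in case (b). Hence $O(1/\varepsilon)$ calls also optimise the departure time, with error $2^{-b}$ or $2\varepsilon$, respectively.

**Remark 3 (Finite forecasts).** The graphs of [1] become static after a last breakpoint $H$. They fit our model with period $5H$ and two copies of the states. The second copy is static, with full windows. In the first, each piece is a move, with initial pieces extended back to $-H/2$ and final pieces cut at $2H$. Moves longer than $H$ enter the second copy. Each edge also gets a move into the second copy, with its final duration and window $[H,4H]$. Times in the first copy never exceed $3H$, so they do not wrap around. Theorem 1(a) then applies with clearance $5\varepsilon H$, for $\varepsilon\le1/10$.

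### C. Limits of tractability

**Theorem 2 (Hardness).** Even with $\beta=M/4$, computing the number $U$ in Problem 1 is hard in each of the following settings.

(a) Fix a rational slope $\lambda\notin[-2,0]$. For $d=1$, slopes in $\{0,\lambda\}$ and a fixed $\varepsilon>0$ depending on $\lambda$, it is EXPTIME-hard. It is PSPACE-hard if the instance is deterministic.

(b) The same two statements hold for constant tidal graphs with $\varepsilon=1/10$, when $d$ is part of the input.

(c) For deterministic constant instances with $d=1$ and $\varepsilon$ given in binary, it is PSPACE-hard.

*Proof.* Consider machines with an explicitly listed finite control and $n$ bits of memory, where $n$ is given in unary. A step may read or write a bit, toss a fair coin, or let a player who sees the history choose a successor. The machine halts within a time bound given in binary. Without coins, deciding acceptance is PSPACE-hard.

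With coins, it is EXPTIME-hard to distinguish a maximum acceptance probability of at least $2/3$ from one of at most $1/3$. Indeed, Goldwasser, Kalai and Rothblum [15] prove that every language in P has a public-coin interactive proof whose verifier uses logarithmic space and polynomial time. Padding gives every language in EXPTIME such a verifier with polynomial space and exponential time. This is a machine of the above kind, with the prover as the player.

In (a) and (b), we keep the control in the state and the memory in the phase. Choices and coins are moves of integer duration. Accepting states have a finish, and rejecting states have only an abort. Every available action will have clearance $\varepsilon$ at every reachable phase, so $J^*=J_\varepsilon^*$.

Choose $M$ to be 100 times an upper bound on the duration of the simulation. This number has polynomial length. Then $J^*\le0.35M$ for positive inputs and $J^*\ge2M/3$ for negative inputs, and $U$ distinguishes the two cases.

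(a) We store memory in digits, as is standard for piecewise-affine systems [16]. Fix an even $j$ with $Q=(1+\lambda)^j\ge10$. Encode a queue of bits as
$$x=\sum_{i=1}^n b_iQ^{-i}.$$
Then $0\le x-b_1/Q\le1/(9Q)$. Fix an integer $c\ge|\lambda|+2$. One queue operation has three parts.

1. Remove the first bit. For each $v\in\{0,1\}$, use a move with window $[(v-0.4)/Q,(v+0.4)/Q]$ and duration $c-v/Q$. Only the move with $v=b_1$ is available, and its successor state records $v$.
2. Shift the queue. Use $j$ moves with window $[-1/4,1/4]$ and duration $c+\lambda x$. Together they multiply the phase by $Q$, and its representative stays in $[-1/9,1/9]$.
3. Append a bit $v'$, using the same window and duration $c+v'Q^{-n}$.

Every available move has clearance $1/(4Q)$. Cycling through the queue gives access to any bit with polynomial overhead.

(b) Take $d=n$ and $\omega_i=1/q_i$, where $q_1,\dots,q_n$ are the first $n$ primes above $3$. Encode bit $i$ by $x_i=0$ or by $x_i=\lfloor q_i/2\rfloor/q_i\in[2/5,1/2]$. The windows $[-1/5,1/5]$ and $[3/10,3/5]$ in coordinate $i$, full in all other coordinates, read this bit with clearance $1/10$. By the Chinese remainder theorem, there are positive integer durations of polynomial length that add $\pm\lfloor q_i/2\rfloor/q_i$ to $x_i$ and fix the other phases. These write the bit. For all other moves, use the duration $\prod_i q_i$.

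(c) Fearnley and Jurdziński [17] prove that reachability is PSPACE-complete for automata with one counter in $\{0,\dots,N\}$, additive updates and interval guards, all given in binary. Tighten each guard so that its update stays in range.

Put $Q=2(N+1)$, and encode counter value $v$ by phase $v/Q$. A transition with guard $[v_1,v_2]$ and update $u$ becomes a move with window $[(v_1-1/3)/Q,(v_2+1/3)/Q]$ and duration $1+u/Q$. A final guarded move tests the target value. All runs have clearance $1/(3Q)$. A shortest successful run has at most $|S|(N+1)$ moves, so $M$ can be chosen as before. ∎

Since P $\ne$ EXPTIME, Theorems 1 and 2 give an unconditional dichotomy. Let $\Sigma$ be a set of rational slopes containing $0$. For stochastic periodic graphs with slopes in $\Sigma$, Problem 1 with $\beta=\varepsilon$ is solvable in time polynomial in the input length and $1/\varepsilon$ if and only if $\Sigma\subseteq[-2,0]$.

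## VI. Planning Over Time-Dependent Flow

In the worst case, $J_\varepsilon^*$ can be much larger than $J^*$. For instance, if all edges at a state switch at the same time, a policy with clearance must abort whenever it arrives near that time. We give two settings in which the comparison is with $J^*$ itself.

### A. Perturbed opening and closing times

Suppose that the current opens and closes each passage at times that are not chosen with unlimited adversarial precision. We model this as in smoothed analysis [18].

**Corollary 1 (Smoothed complexity).** Take a constant instance with fixed $d$ and $m$ moves, in which finishes have full windows and $s_0$ has no finish. Let the $2dm$ endpoints of the windows of the moves be independent, with densities at most $\phi$, and let them be revealed to the planner. For $\delta,\nu\in(0,1)$, one can compute a feasible policy $\pi$ and a number $U\ge J(\pi)$ such that
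$$U\le(1+\delta)J^*$$
with probability at least $1-\nu$. The time is polynomial in the length of the remaining data, $\phi$, $1/\delta$ and $1/\nu$.

*Proof.* The function $\ln J^*$ is monotone in each endpoint, and its values lie in an interval of length at most $\ln K$. Fix all endpoints but one. The increase caused by moving that endpoint inward by $2\varepsilon$ has integral at most $2\varepsilon\ln K$ over its position, and hence expectation at most $2\varepsilon\phi\ln K$. Moving the endpoints one at a time gives
$$\mathbb E\ln(J^*_{2\varepsilon}/J^*)\le4dm\,\varepsilon\phi\ln K.$$
Choose an inverse-polynomial $\varepsilon$ that makes this at most $\delta\nu/2$. By Markov's inequality, $J^*_{2\varepsilon}\le e^{\delta/2}J^*\le(1+2\delta/3)J^*$ with probability at least $1-\nu$.

Round the endpoints inward to multiples of $\varepsilon$, and apply Theorem 1(a) with $2^{-b}\le\delta c_{\min}/3$. Then $U\le J^*_{2\varepsilon}+\delta J^*/3$, since $J^*\ge c_{\min}$. ∎

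The durations remain adversarial. Independence does matter: the corollary does not cover two pieces that must share one perturbed breakpoint.

### B. Gridded stochastic forecasts

Consider the discrete-time vehicle model used in [1],
$$q[k+1]=q[k]+(v(\theta)+F)\Delta t,$$
with $q\in\mathbb R^p$, $p\in\{2,3\}$, and a finite set of headings $\theta$. Partition the product of the workspace and the torus of tidal phases into boxes, called cells. At each step, the current $F$ is drawn independently from a finitely supported law that depends on the cell. The cost is the time to reach a goal box, with abort penalty $M$.

Scale space so that the workspace lies in $[0,1/4]^p$ and each step has norm at most $1/4$. For $\varepsilon\le1/8$, the *relaxed model* lets the policy use the law of any cell within distance $\varepsilon$, and finish within $\varepsilon$ of the goal.

**Corollary 2 (Planning without a roadmap).** For a fixed number of tidal frequencies, one can compute a policy for the relaxed model whose cost is at most $2^{-b}$ above the optimum of the exact model. The time is polynomial in $b$, $1/\varepsilon$ and the input length, with $\Delta t$ and $M$ given in binary.

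*Proof.* Use one state, and treat $(q,t\omega)$ as the phase. Create a move for each cell and heading, whose window is the cell enlarged by $\varepsilon$. Add a finish on the goal box enlarged by $\varepsilon$, full in the tidal coordinates.

Positions stay in $[-3/8,5/8]^p$, while the spatial parts of these windows lie in $[-1/8,3/8]^p$. Reduction modulo $1$ therefore makes no further action available. This constant instance is the relaxed model, and every policy of the exact model has clearance $\varepsilon$ in it. Apply Theorem 1(a). ∎

The policy is feasible for the relaxed model only. The number $U-2^{-b}$ is also a certified lower bound on the exact optimum. Neither statement assumes that the vehicle can overcome the current.

## VII. Example

Take one state with a self-loop of duration $1+2^{-L}$ or $1-2^{-L}$, each with probability $1/2$. The vehicle starts at phase $0$ and may finish during $[1/4,3/4]$. Let $M=4^L$. The phase is a simple random walk with step $2^{-L}$. For $\varepsilon=2^{-j}$ with $3\le j\le L$, the gambler's ruin formula gives
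$$J^*=4^L/16,\qquad J_\varepsilon^*=(1+4\varepsilon)^2\,4^L/16.$$

Now use a time-expanded graph with slots of width $\tau=2^{-i}$, where $2\le i\le L-2$. Rounding to the nearest slot freezes the phase, so the goal appears unreachable. Unbiased rounding changes the slot with probability $2^{-L}/\tau$ per move. It predicts a travel time of $2^L/(16\tau)$, which is too small by a factor $\tau2^L$. Both methods need exponentially many slots to get within a constant factor.

With $b=1$, program (2) has $O(L/\varepsilon)$ variables and returns a value between $J^*$ and $(1+4\varepsilon)^2J^*+1/2$.

## VIII. Conclusion and Future Work

Up to a timing clearance, stochastic non-FIFO planning with piecewise-constant edge times and a fixed number of frequencies takes polynomial time, even over exponentially long horizons. For one period, the slopes that can be added to this class are exactly those in $[-2,0]$. We do not obtain the exact optimum in the worst case, and Theorem 2(c) shows that doing so in polynomial time would imply P = PSPACE.

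Several questions remain. We do not know whether deterministic policies can achieve the same guarantee in polynomial time. For shared breakpoints, it would be useful to compete with the best policy that is robust to an adversarial choice of piece near each breakpoint. Finally, program (2) uses high-precision coefficients, and its numerical behaviour on ocean forecasts has not been tested.
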